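# Learning Worst-Case Control from a Single Trajectory in Partially Observed Systems with Observable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case control depends on knowing which outcomes are possible, but a record of operation shows only the outcomes that the disturbances happened to produce. We show that a single record can nevertheless suffice. We study discounted control with finitely many actions, observations and cost values, where the costs are observed. A time step is a *violation* if the cost-to-go realized from it exceeds, by more than $\epsilon$, the minimax value of an agent that knows the system.

First, we construct a deterministic, model-free strategy that has at most $\delta T$ violations in $T\ge n^{\kappa/\delta^2}$ steps, on every system with $n$ hidden states and for every disturbance sequence. It needs no resets and no observability or mixing condition. The constant $\kappa$ is independent of $n$ and $\delta$, but exponential in the effective horizon. Second, we define the cover entropy of an input-output system. For a fixed discount and $\epsilon<1/2$, the best long-run fraction of violations over systems of entropy at most $\eta$ is $\Theta(\sqrt\eta)$ as $\eta\to0$. Third, for small $\delta$ and large $n$, a controller for a known system needs $n^{\Theta(1/\delta^2)}$ states in the worst case. Under a sparse noisy parity assumption, this is also the best learning time of a polynomial-time learner. The lower bounds concern deterministic strategies and use two actions, two observations and three cost values.

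## I. INTRODUCTION

Controllers for vehicles, power networks and other safety-critical plants must often act on incomplete measurements, without a trustworthy probability law for the disturbances. The *non-stochastic formulation* addresses this by minimizing the largest cost that feasible disturbances can cause. When the dynamics are known, it is solved by a dynamic program (DP) over an information state, such as the set of states consistent with the measurements [2]. Approximate information states were developed for stochastic problems in [4] and for finite-horizon worst-case problems in [3].

Dave, Faros, Venkatesh and Malikopoulos [1] carried this theory to an infinite horizon. For observable costs, they bounded the loss caused by an approximate information state and trained one on randomized episodes. Their bounds apply once a good representation is available. They do not say whether an agent can learn from its own operation, and [1] names worst-case reinforcement learning as a subject for future work.

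Such an agent faces three obstacles. Its data never show that an outcome is impossible, because an adversary can withhold a feasible outcome indefinitely. A system with $n$ hidden states can have exponentially many information states. Finally, learning even a deterministic automaton from examples is cryptographically hard [5].

In stochastic problems, short windows of observations are known to suffice under filter stability [6], observability [7] or decodability [8]. The result closest in spirit to ours is due to Sharan, Kakade, Liang and Valiant [9]. They showed that windows of length $O(\delta^{-2}\log n)$ predict any $n$-state hidden Markov model with average $\ell_1$ error $\delta$, and they derived computational lower bounds from constraint satisfaction and noisy parity. Their argument uses mutual information, so it needs a probability law, and it does not involve actions. Lempel–Ziv parsing [10] has been used to compete with deterministic finite-state predictors on individual sequences [11], and to control stochastic systems of finite Markov order [12].

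For set-valued models, Appel and Kosoy [13] bounded regret over repeated episodes, without addressing computational efficiency. Kosoy [14] studied predicted sets that must contain the realized label and contain only feasible labels, a criterion that we adopt. It is related to apple tasting [15], for which Chase and Mehalel [16] found optimal deterministic bounds. These methods keep a weight for each candidate model, and there are exponentially many models with $n$ states. To our knowledge, no efficient strategy was known to approach the minimax value on all finite partially observed systems under all disturbances.

We prove the following for finite alphabets and observable costs.

1. One model-free strategy, with a fixed number of arithmetic operations per step, is nearly minimax optimal at most times on every trajectory of every finite-state system. For fixed discount and accuracies, its learning time is polynomial in the number of hidden states (Theorem 1). The main tool is a counting inequality that holds on every trajectory (Lemma 2).
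2. For general input-output systems, the best achievable fraction of violations scales as the square root of the cover entropy (Theorems 1 and 2).
3. The exponent $\Theta(1/\delta^2)$ is optimal for the memory of a deterministic controller (Theorem 3). Under a hardness assumption, it is also optimal for deterministic polynomial-time learning (Theorem 4).

Section II states the problem, and Section III constructs and analyzes the strategy. Section IV proves the limits. Section V gives an example that shows the role of observable costs, and Section VI concludes.

### A. Notation and Preliminaries

**1) Words:** For a finite set $\mathcal B$, let $\mathcal B^*$ be the set of finite words over $\mathcal B$, including the empty word. We write $p\preceq w$ if $p$ is a prefix of $w$, and $p\prec w$ if it is a proper prefix. Two words are *comparable* if one is a prefix of the other. Juxtaposition denotes concatenation. For a set of words $Q$ and a letter $z$, let $Q/z:=\{w: zw\in Q\}$.

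**2) Incremental Parsing:** The parsing of [10] cuts a sequence over $\mathcal B$ into *phrases*. Each phrase is the shortest nonempty continuation that is not an earlier phrase. Suppose that the first $R$ symbols form the phrases $w_1,\dots,w_B$, where the last may be unfinished. Every nonempty prefix of a phrase is a phrase, and only $w_B$ can repeat an earlier phrase. Let $A=|\mathcal B|\ge2$. Counting separately the phrases of length at least $\ell$ and the shorter ones gives

$$B\le R/\ell+A^{\ell}\qquad\text{for every integer }\ell\ge1. \tag{1}$$

## II. PROBLEM FORMULATION

At each time $t=0,1,\dots$, an agent selects an action $u_t\in\mathcal U$, incurs a cost $c_t\in\mathcal C$, and receives an observation $y_{t+1}\in\mathcal Y$.

**Assumption 1.** The sets $\mathcal U$, $\mathcal Y$ and $\mathcal C\subset[0,1]$ are finite and known, $|\mathcal U|\ge2$, and each cost is observed when it is incurred.

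Let $z_t:=(u_t,c_t,y_{t+1})$ and $\mathcal Z:=\mathcal U\times\mathcal C\times\mathcal Y$. The agent's memory is the word $m_t:=z_0\cdots z_{t-1}$.

As in [1], we do not require a state-space model. A *system* is a nonempty, prefix-closed set $\mathcal M\subseteq\mathcal Z^*$ of feasible memories such that, for all $m\in\mathcal M$ and $u\in\mathcal U$, some $(c,y)$ satisfies $m(u,c,y)\in\mathcal M$. The disturbances choose among the feasible outputs without restriction. The *conditional range* of the next $L$ letters is

$$\mathcal F_L(m):=\{w\in\mathcal Z^L: mw\in\mathcal M\}.$$

A *trajectory* is an infinite word whose finite prefixes all lie in $\mathcal M$. A *strategy* is a map $g:\mathcal Z^*\to\mathcal U$. It *generates* the trajectories on which $u_t=g(m_t)$ for all $t$.

An *$n$-state system* is specified by a set $\mathcal X$ of at most $n$ hidden states, a nonempty set of initial states, and nonempty sets $\Delta(x,u)\subseteq\mathcal C\times\mathcal Y\times\mathcal X$. A memory is feasible if some state sequence that begins in an initial state satisfies $(c_t,y_{t+1},x_{t+1})\in\Delta(x_t,u_t)$ throughout. We always take $n\ge2$.

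Fix a discount $\gamma\in(0,1)$. The cost-to-go is $c_t^\infty:=\sum_{j\ge0}\gamma^jc_{t+j}$, which is at most $a^{\max}:=1/(1-\gamma)$. Its minimax value is

$$V(m_t):=\inf_g\ \sup\ c_t^\infty,$$

where the supremum runs over the trajectories that extend $m_t$ and follow $g$ from time $t$ onward. This is the value computed from an exact information state in [1, Theorem 2].

Fix also $\epsilon>0$. Time $t$ is a *violation* on a trajectory if

$$c_t^\infty>V(m_t)+\epsilon .$$

Let $E_T$ be the number of violations among the times $0,\dots,T-1$.

**Problem 1.** Given $\mathcal Z$, $\gamma$, $\epsilon$ and $\delta\in(0,1)$, but not $\mathcal M$, find a strategy for which $E_T\le\delta T$ on every generated trajectory, for all $T$ beyond a learning time that is as short as possible.

**Remark 1.** An agent that knows $\mathcal M$ and follows the exact DP has no violations. The count $E_T$ is a worst-case counterpart of the sample complexity of exploration [17]. Like that criterion, it judges the agent from the situation actually reached, since no learner can avoid every irreversible early mistake. A low cost at one time does not cancel a violation at another.

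## III. DYNAMIC PROGRAM AND LEARNED CONDITIONAL RANGES

We first reduce Problem 1 to forecasting sets of outcomes, and then construct the forecasts in Subsection III-A.

Let $H$ be the least positive integer with $2\gamma^Ha^{\max}\le\epsilon$. Call the elements of $\mathcal B:=\mathcal Z^H$ *blocks*, and put $A:=|\mathcal B|$. The block that starts at time $t$ is $b_t:=z_t\cdots z_{t+H-1}$.

**Definition 1.** A *forecast* at time $t$ is a set $P_t\subseteq\mathcal B$ determined by $m_t$. Time $t$ is a *miss* if $b_t\notin P_t$. It is a *false alarm* if $P_t\not\subseteq\mathcal F_H(m_t)$.

The agent sees its misses after $H$ steps. It is never told of a false alarm.

We define a DP on sets of words. Let $\Lambda_0$ take the value $a^{\max}$ on the set containing the empty word. For $Q\subseteq\mathcal Z^j$ with $j\ge1$, let

$$\Lambda_j(Q):=\min_{u\in\mathcal U}\ \max_{\substack{z=(u,c,y)\\ Q/z\ne\emptyset}}\big(c+\gamma\,\Lambda_{j-1}(Q/z)\big), \tag{2}$$

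where an empty maximum is $0$. Induction on $j$ shows that $0\le\Lambda_j\le a^{\max}$, that $\Lambda_j$ is monotone under inclusion, and that

$$\Lambda_{j+1}(Q\mathcal Z)\le\Lambda_j(Q)\qquad\text{for nonempty }Q\subseteq\mathcal Z^j. \tag{3}$$

The base case of (3) is $1+\gamma a^{\max}=a^{\max}$.

The number $\Lambda_H(\mathcal F_H(m))$ is the optimal worst-case cost of the next $H$ steps plus $\gamma^Ha^{\max}$. Since costs are nonnegative,

$$\Lambda_H(\mathcal F_H(m))\le V(m)+\epsilon/2. \tag{4}$$

The agent plans against the outcomes allowed by all its unexpired forecasts. Let $Q_t$ be the set of $w\in\mathcal B$ such that, for every $i$ with $\max\{0,t-H+1\}\le i\le t$,

$$\text{the first $H$ letters of } z_i\cdots z_{t-1}w \text{ form a block in } P_i. \tag{5}$$

In particular, $Q_t\subseteq P_t$. The agent computes $v_t:=\Lambda_H(Q_t)$ and plays the first minimizing action in (2).

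**Lemma 1.** *Suppose that $t$ is not a false alarm and that no time $i$ with $|i-t|<H$ is a miss. Then*

$$c_t^\infty\le v_t+\epsilon/2\le V(m_t)+\epsilon .$$

*Consequently,*

$$E_T\le\#\{\text{false alarms before }T\}+2H\cdot\#\{\text{misses before }T+H\}. \tag{6}$$

*Proof.* Let $t\le s<t+H$. The conditions (5) for $b_s\in Q_s$ say that there is no miss at the times $s-H+1,\dots,s$, so they hold. Hence $Q_s/z_s\neq\emptyset$, and the choice of $u_s$ gives

$$c_s+\gamma\Lambda_{H-1}(Q_s/z_s)\le v_s .$$

Take $w\in Q_{s+1}$, and let $w'$ consist of its first $H-1$ letters. We claim that $z_sw'\in Q_s$. The conditions with $i\ge s-H+2$ are inherited from those for $w$. The condition with $i=s-H+1$, if present, reads $b_i\in P_i$ and holds by hypothesis. Thus $Q_{s+1}\subseteq(Q_s/z_s)\mathcal Z$.

Monotonicity and (3) now give $v_{s+1}\le\Lambda_{H-1}(Q_s/z_s)$, so $c_s+\gamma v_{s+1}\le v_s$. Chaining these inequalities and using $v_{t+H}\ge0$ yields $\sum_{j<H}\gamma^jc_{t+j}\le v_t$. The later costs add at most $\epsilon/2$.

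Finally, $Q_t\subseteq P_t\subseteq\mathcal F_H(m_t)$, so (4) gives $v_t\le V(m_t)+\epsilon/2$. A miss affects fewer than $2H$ values of $t$, which proves (6). ∎

The descent argument above is familiar from receding-horizon control [18]. It also shows that, at the times covered by the lemma, the agent can announce in advance a bound $v_t+\epsilon/2$ that is both valid and nearly optimal.

### A. Cover Numbers and a Model-Free Strategy

The following quantity measures how much the past can restrict the future. It is defined from inputs and outputs alone.

**Definition 2.** The *cover number* $\chi(L)$ of a system is the least number of sets $\mathcal R_1,\mathcal R_2,\ldots\subseteq\mathcal Z^L$ such that each $\mathcal F_L(m)$, $m\in\mathcal M$, is a union of some of them. The *cover entropy* is $\limsup_{L\to\infty}L^{-1}\ln\chi(L)$.

Equivalently, $\chi(L)$ is the Boolean rank of the table that records which futures of length $L$ can follow which pasts. For an $n$-state system, $\chi(L)\le n$. Indeed, $\mathcal F_L(m)$ is the union, over the hidden states consistent with $m$, of the sets of words that those states can produce.

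We now define the forecasts. For each $i\in\{0,\dots,H-1\}$, the blocks $b_i,b_{i+H},b_{i+2H},\dots$ form a *stream*. At time $t$, the agent knows all earlier blocks of the stream that contains $b_t$. It parses each stream separately into phrases $w_1,w_2,\dots$ over the alphabet $\mathcal B$, and keeps the counts

$$N_k(p):=\#\{j\le k: p\preceq w_j\}.$$

Fix $\theta\in(0,1]$. Suppose that at time $t$ the stream is in phrase $k$ and has produced its proper prefix $p$. The forecast is

$$P_t=\Pi_k(p):=\big\{b\in\mathcal B: N_{k-1}(pb)\ge\theta\,(N_{k-1}(p)+1)\big\}. \tag{7}$$

Note that $N_{k-1}(p)+1=N_k(p)$ here.

Let $g^\theta$ be the strategy defined by (2), (5) and (7). With the counts stored in a tree, it uses $O(HA)$ arithmetic operations per step. It does not know the system, the number of states, or $T$.

For the next two lemmas, fix a trajectory and one stream. Let $w_1,\dots,w_B$ be the phrases of its first $R$ blocks.

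The main difficulty is to bound errors that the agent cannot see. Given a prefix-closed set $\mathcal L\subseteq\mathcal B^*$, call a pair $(k,q)$ with $q\prec w_k$ *flagged* if some $b\in\Pi_k(q)$ has $qb\notin\mathcal L$. Let $e_k(p)$ be the number of flagged pairs $(k,q)$ with $p\preceq q$. Phrases in $\mathcal L$ with many flags turn out to be exponentially rare, in whatever order the adversary presents them.

**Lemma 2.** *For every prefix-closed $\mathcal L$, every $p\in\mathcal B^*$ and every $k\le B$,*

$$F_k(p):=\sum_{j\le k:\ p\preceq w_j\in\mathcal L}(1+\theta)^{e_j(p)}\ \le\ N_k(p). \tag{8}$$

*Proof.* We use backward induction on the length of $p$, for all $k$ at once. Both sides vanish when $p$ is longer than every phrase.

Suppose that (8) holds for all the words $pb$. Let $F'_k$ be the sum in (8) with the flags at $p$ itself left uncounted, and put

$$O_k:=\sum_{b:\ pb\notin\mathcal L}N_k(pb).$$

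Since $\mathcal L$ is prefix-closed, every phrase in the sum either equals $p$ or begins with some $pb\in\mathcal L$. The induction hypothesis therefore gives, for every $k$,

$$F'_k\le\#\{j\le k:w_j=p\}+\sum_{b:\ pb\in\mathcal L}N_k(pb)=N_k(p)-O_k .$$

If no pair $(j,p)$ with $j\le k$ is flagged, then $F_k(p)=F_k'$ and we are done. Otherwise, let $i\le k$ be the largest index for which $(i,p)$ is flagged. By (7), some $b$ with $pb\notin\mathcal L$ satisfies

$$\theta N_i(p)\le N_{i-1}(pb)\le O_k .$$

Counting the flags at $p$ multiplies some terms by $1+\theta$, and all these terms have $j\le i$. Hence

$$F_k(p)\le F'_k+\theta F'_i\le N_k(p)-O_k+\theta N_i(p)\le N_k(p). \qquad ∎$$

**Lemma 3.** *For every integer $\ell\ge1$, the first $R$ forecasts of a stream include*

**a)** *at most $2\theta AR+B$ misses, and*

**b)** *at most $2\theta^{-1}(R/\ell+B)\ln\chi(H\ell)$ false alarms.*

*Proof.* *a)* Assign each miss to the pair $(p,b)$ formed by the current prefix and the realized block. Since $pb$ is a nonempty prefix of a phrase, at most $B$ pairs occur.

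If the last miss assigned to $(p,b)$ is in phrase $k$, then the pair has at most $N_{k-1}(pb)+1$ misses. By (7), this is less than $\theta N_B(p)+1$. Sum over the pairs and use $\sum_pN_B(p)=R+B\le2R$.

*b)* Write $\chi=\chi(H\ell)$, and view the covering sets $\mathcal R_1,\dots,\mathcal R_\chi$ as subsets of $\mathcal B^\ell$. Call $(k,p)$ a *segment* if $p\preceq w_k$ and the length of $p$ is a multiple of $\ell$, possibly zero. The number of segments is

$$S=\sum_{p:\ \ell\text{ divides }|p|}N_B(p)\le R/\ell+B.$$

Let $f(k,p)$ count the false alarms in phrase $k$ at the prefixes $pq\prec w_k$ with $|q|<\ell$. Each false alarm belongs to exactly one segment.

Consider a segment $(k,p)$, and let $t$ be the time at which phrase $k$ has produced $p$. The next $\ell$ blocks of the stream form a word in $\mathcal F_{H\ell}(m_t)$. This word therefore lies in some $\mathcal R_i\subseteq\mathcal F_{H\ell}(m_t)$.

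Let $\mathcal L(p,i)$ be the set of words comparable with a word of $p\mathcal R_i$. This set is prefix-closed and contains $w_k$. If $|q|<\ell$ and $pqb\in\mathcal L(p,i)$, then $qb$ is a prefix of a word in $\mathcal R_i$, so $m_tqb\in\mathcal M$. Thus every false alarm of the segment is flagged for $\mathcal L(p,i)$.

For each $p$, apply Lemma 2 to the $\chi$ sets $\mathcal L(p,i)$. Adding the resulting inequalities over $i$ and $p$ gives

$$\sum_{(k,p)}(1+\theta)^{f(k,p)}\le\chi S .$$

By Jensen's inequality, $\sum f(k,p)\le S\ln\chi/\ln(1+\theta)$. The result follows from $\ln(1+\theta)\ge\theta/2$. ∎

We can now state the main result.

**Theorem 1.** *Under Assumption 1, the following hold for every system and every trajectory generated by $g^\theta$.*

**a)** *For all integers $\ell\ge1$ and $T\ge HA^{2\ell}$,*

$$\frac{E_T}{T}\le 8HA\theta+\frac{8H}{\ell}+\frac{12\ln\chi(H\ell)}{\theta\ell}. \tag{9}$$

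**b)** *Let $\theta=\delta/(16HA)$ and $\kappa:=10^3HA\ln A$. On an $n$-state system,*

$$E_T\le\delta T\qquad\text{for all }T\ge n^{\kappa/\delta^2}.$$

**c)** *If the cover entropy is at most $\eta$, then*

$$\limsup_{T\to\infty}E_T/T\le8HA\theta+12H\eta/\theta .$$

*For $0<\eta\le1$ and $\theta=\sqrt{\eta/A}$, this bound equals $20H\sqrt{A\eta}$.*

*Proof.* *a)* Let $R=\lceil T/H\rceil+1$. The first $R$ forecasts of the $H$ streams include all times before $T+H$, and $HR\le2T$. Since $R\ge A^{2\ell}\ge\ell A^\ell$, inequality (1) gives $B\le2R/\ell$ in each stream. By (6) and Lemma 3,

$$E_T\le HR\Big(4HA\theta+\frac{4H}{\ell}+\frac{6\ln\chi(H\ell)}{\theta\ell}\Big),$$

which implies (9).

*b)* Take

$$\ell=\Big\lceil\frac{26\ln n}{\theta\delta}\Big\rceil\le\frac{417\,HA\ln n}{\delta^2}. \tag{10}$$

The first term in (9) is $\delta/2$. Since $\chi(H\ell)\le n$ and $8H\le(\ln n)/\theta$, the other two terms total at most $13\ln n/(\theta\ell)\le\delta/2$. Finally, $HA^{2\ell}\le A^{2\ell+1}\le n^{\kappa/\delta^2}$.

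*c)* In (9), let $T\to\infty$ and then $\ell\to\infty$. ∎

### B. Examples of Learnable Systems

In these examples, $\theta=\delta/(16HA)$.

*1) Finite partially observed systems:* Theorem 1b applies to every time-invariant state-space model with finitely many states, whatever its sensors and transition graph. The learning time is polynomial in the number of hidden states, even when the set-valued information state takes exponentially many values.

*2) Systems with unbounded queues:* Let the hidden state consist of one of $n$ modes and $k$ nonnegative integer queue lengths. Each length changes by at most one per step. The feasible outputs and changes depend only on the action, the mode and the set of empty queues. Lengths of $L$ or more cannot be distinguished within $L$ steps, so $\chi(L)\le n(L+1)^k$. The cover entropy is zero, and Theorem 1c gives $E_T\le\delta T$ for all large $T$.

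*3) Systems with a recursive approximate information state:* Consider any system and any statistic $\hat s_t$ that takes $n$ values and evolves as $\hat s_{t+1}=\psi(\hat s_t,z_t)$. Let $\hat\Lambda^\infty$ be the fixed point of the approximate DP of [1, Subsection IV-A],

$$\hat\Lambda^\infty(\hat s)=\min_u\max_{(c,\hat s')}\big(c+\gamma\hat\Lambda^\infty(\hat s')\big).$$

Here $(c,\hat s')$ ranges over the pairs that can follow the action $u$ after some feasible memory with statistic $\hat s$.

Allowing in each state $\hat s$ all outputs that can follow such a memory defines an $n$-state system $\hat{\mathcal M}\supseteq\mathcal M$. Its state is a function of the memory, so its minimax value is $\hat\Lambda^\infty(\hat s_t)$. Every trajectory of $\mathcal M$ is a trajectory of $\hat{\mathcal M}$. Theorem 1b, applied to $\hat{\mathcal M}$, gives

$$c_t^\infty\le\hat\Lambda^\infty(\hat s_t)+\epsilon$$

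at all but $\delta T$ of the first $T\ge n^{\kappa/\delta^2}$ times. The same strategy thus competes with every such representation, without being given any of them.

**Remark 2.** A small information state without a fixed recursion does not ensure learnability. Let the observations be unrestricted bits, with $y_0:=0$. Fix a bit sequence $(\omega_t)$, put $\bar s_t=y_t\oplus\omega_t$, and let $c_t=u_t\oplus\bar s_t$. Then $\bar s_t$ is an exact two-valued information state in the sense of [1, Definition 4], and $V=0$. For any strategy, however, $(\omega_t)$ can be chosen inductively so that every cost is $1$ when all observations are $0$.

## IV. LIMITS OF WORST-CASE LEARNING

We derive three lower bounds from one construction. In all three, $\mathcal U=\mathcal Y=\{0,1\}$, $\mathcal C=\{0,\frac12,1\}$ and $\epsilon<1/2$. Let $h\ge1$ be the largest integer with $\gamma^{h-1}>2\epsilon$, and put $D:=2^h-1$.

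A *round* lasts $h$ steps and has a *label* in $\{0,1\}^h$. The actions in the round spell an *arm* in $\{0,1\}^h$. All observations in the round are zero, and so are all costs except the last. The last cost is

- $\frac12$ if the arm is zero;
- $0$ if the arm is nonzero and equals the label;
- $1$ otherwise.

For integers $r\ge10$ and $d\ge1$, put $G:=r^2Dd$. We always take $d$ large enough that

$$2^d\ge3hG\,2^h. \tag{11}$$

A *schedule* is a sequence $\sigma$ of $G$ labels. It *defeats* a sequence $\alpha$ of $G$ arms if no index $j$ has $\alpha_j=\sigma_j\ne0$, and at least $G/r$ indices have $\alpha_j\ne\sigma_j$.

The next lemma expresses, for $D$ arms, the square-root trade-off known from apple tasting [15], [16]. It is proved in Appendix A.

**Lemma 4.** *There are schedules $\sigma^\zeta$, indexed by keys $\zeta\in\{0,1\}^{5d}$, such that $\sigma^0$ is identically zero and every sequence of $G$ arms is defeated by some $\sigma^\zeta$.*

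A *test system* runs in cycles. A cycle starts with a *preamble* of fixed length at most $2G$, during which costs are zero and actions have no effect. It continues with $G$ rounds labeled by $\sigma^\zeta$, where the key $\zeta$ is a function of the memory at the end of the preamble. A cycle thus lasts at most $3hG$ steps.

The *probe sequence* of a strategy in a cycle is the sequence of arms it would play after the preamble if every zero arm cost $\frac12$ and every other arm cost $1$.

**Lemma 5.** *Suppose that, on a generated trajectory of a test system, the schedule of every cycle either defeats the probe sequence or is zero. Then every cycle of the first kind contains at least $G/r$ violations.*

*Proof.* In both kinds of cycle, no arm of the probe sequence equals a nonzero label. By induction over the rounds, the strategy plays its probe sequence, and every round costs at least $\frac12$.

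Let $t$ be the start of a round whose arm differs from its label. Let $c^*$ be $\frac12$ if the label is zero, and $0$ otherwise. Let $\Gamma$ be the cost, discounted to time $t$, of paying $\frac12$ in every later round.

An agent that knows the system can compute the label from $m_t$, play it, and play zero arms afterward. Hence $V(m_t)\le\gamma^{h-1}c^*+\Gamma$. The realized cost of the round is at least $c^*+\frac12$, so

$$c_t^\infty\ge V(m_t)+\gamma^{h-1}/2>V(m_t)+\epsilon. \qquad ∎$$

The first consequence is that the square root in Theorem 1c cannot be improved, even with unlimited computation.

**Theorem 2.** *Let $0<\eta\le1/(25hD)$. For every strategy, there are a system of cover entropy at most $\eta$ and a generated trajectory with*

$$\liminf_{T\to\infty}E_T/T\ge\tfrac13\sqrt{D\eta/h}.$$

*Proof.* Take $r=\lceil2/\sqrt{hD\eta}\rceil$, so that $10\le r\le3/\sqrt{hD\eta}$. Use a test system with no preamble and a predetermined sequence of keys. Choose these keys inductively so that each defeats the probe sequence of its cycle. A cycle lasts $hG$ steps, so Lemma 5 gives $\liminf E_T/T\ge1/(hr)$, which is at least the stated bound.

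The range $\mathcal F_L(m)$ is determined by the position in the cycle, the part of the current arm already played, and at most $L/(hG)+2$ keys. Therefore

$$\chi(L)\le hG\,2^h\,2^{5d(L/(hG)+2)}.$$

The cover entropy is at most $5d\ln2/(hG)\le4/(hr^2D)\le\eta$. ∎

In the next two subsections, the lower bounds assume $0<\delta\le1/(40h)$ and use $r:=\lfloor1/(4h\delta)\rfloor$. Then

$$r\ge10,\qquad r\ge\frac1{5h\delta},\qquad\frac1{3hr}>\delta. \tag{12}$$

### A. Memory of a Controller

A *controller with $K$ states* has a fixed initial state and acts by $u_t=\pi(q_t)$ and $q_{t+1}=\psi(q_t,z_t)$, where $q_t$ takes at most $K$ values. It may be designed with full knowledge of the system.

**Theorem 3.** **a)** *Under Assumption 1, every $n$-state system has a controller with at most $n^{\kappa/\delta^2}$ states such that $\limsup E_T/T\le\delta$ on all generated trajectories.*

**b)** *In the setting of the lower bounds, let $\delta\le1/(40h)$. For all sufficiently large $n$, there is an $n$-state system on which every controller with at most*

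$$n^{D/(5000\,h^2\delta^2)}$$

*states generates a trajectory with $\liminf E_T/T>\delta$. This holds even if $\pi$ and $\psi$ may depend on time.*

*Proof.* Part a) is proved in Appendix B. For part b), we use pairwise independent hashing [19] to make every key compatible with what the controller remembers.

Let $d=\lfloor(\log_2n)/93\rfloor$. For large $n$, condition (11) holds and $d\ge(\log_2 n)/100$. Let $\mathbb F$ be the field with $2^{23d}$ elements, represented by bit strings.

The observations in a preamble spell an arbitrary string $\omega\in\{0,1\}^G$, followed by three arbitrary elements $\xi,\lambda,\mu\in\mathbb F$. The preamble has length $G+69d\le2G$. The key consists of the first $5d$ bits of

$$\lambda\,\omega(\xi)+\mu,\qquad\text{where }\omega(\xi):=\sum_{i=1}^G\omega_i\xi^{G-i}.$$

To realize this system, let the disturbance choose $\xi,\lambda,\mu$ secretly at the start of the cycle. The system evaluates $\omega(\xi)$ by Horner's rule while emitting $\omega$, and then reveals the three elements. It stores four field elements, a position in the cycle and a partial arm. By (11), it has at most $2^{93d}\le n$ states.

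By (12), a controller of the stated size has at most $2^{G/2}$ states. Fix its state at the start of a cycle. Since $G/2\ge11d$, there is a set $\Omega$ of $2^{11d}$ strings that all lead it to the same state after $G$ steps.

Two distinct strings give polynomials that agree at fewer than $G$ points, and $\binom{|\Omega|}{2}G<|\mathbb F|$. Hence some $\xi$ makes the values $\omega(\xi)$, $\omega\in\Omega$, distinct.

For this $\xi$ and uniformly random $\lambda,\mu$, the keys of these strings are uniform and pairwise independent. The number of strings with a given key has mean $2^{6d}$ and variance at most $2^{6d}$. By Chebyshev's inequality, it is zero with probability at most $2^{-6d}$. There are $2^{5d}$ keys, so some choice of $\lambda,\mu$ makes every key occur.

With these $\xi,\lambda,\mu$, the probe sequence is the same for all $\omega\in\Omega$. The disturbance chooses an $\omega$ whose key defeats it, and does likewise in every cycle. Lemma 5 and (12) give $\liminf E_T/T\ge1/(3hr)>\delta$. ∎

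### B. Computational Limits

A *polynomial-time learner* is a deterministic algorithm that computes $u_t$ from $n$ and $m_t$ in time polynomial in $n+t$. The polynomial may depend on $\gamma$, $\epsilon$ and $\delta$.

We use a form of the sparse noisy parity assumption [20], [21]. A *planted sample* for a secret $\tau\in\{0,1\}^N$ consists of a uniformly random $k$-element set $I\subseteq\{1,\dots,N\}$ and the bit $\bigoplus_{i\in I}\tau_i$, flipped with probability $\nu$. In a *null sample*, the bit is uniform and independent of $I$.

**Assumption 2.** There are $\beta\in(0,1/2)$ and $k_0$ such that the following holds for all fixed $k\ge k_0$ and $\nu\in(0,1/2)$. No family of circuits of size polynomial in $N$ distinguishes $\lfloor N^{\beta k}\rfloor$ independent planted samples with a common uniform secret from as many null samples, with advantage at least $1/3$ for infinitely many $N$.

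This unproved assumption is used only in part b) of the next theorem.

**Theorem 4.** **a)** *Under Assumption 1, there is a strategy that knows $n$, has no limit on its computation, and achieves $E_T\le\delta T$ on every $n$-state system for all $T\ge100H^2A|\mathcal Z|\,n^2/\delta^2$.*

**b)** *In the setting of the lower bounds, suppose that Assumption 2 holds and that $\delta$ is sufficiently small. For every polynomial-time learner and all sufficiently large $n$, there are an $n$-state system, a generated trajectory and a time*

$$T\ge n^{\beta D/(2500\,h^2\delta^2)}$$

*such that $E_T>\delta T$.*

The two parts are proved in Appendices B and C. Under Assumption 2, the factor $1/\delta^2$ in the exponent of Theorem 1b is therefore necessary for efficient learning, although quadratically many steps contain enough information.

**Remark 3.** For fixed $\gamma$, the difference $H-h$ stays bounded as $\epsilon\to0$. Since $D=2^h-1$, the exponents in Theorems 3b and 4b grow exponentially with the effective horizon, as $\kappa$ does. The bases of these exponentials do not match.

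## V. ILLUSTRATIVE EXAMPLE

We show that the polynomial memory bound needs both observable costs and a tolerance for occasional violations.

Let $\mathcal U=\mathcal C=\{0,1\}$, $\mathcal Y=\{0,1,\#\}$ and $\epsilon<1$, and fix an integer $N$. The system emits arbitrary bits, and the disturbance may secretly mark one of them, whose value we call $x^*$. After $j<N$ further bits, the system emits $\#$, then $j$ zeros, and then $\#$ forever. Costs are zero until the second $\#$ has been observed. From then on, $c_t=u_t\oplus x^*$.

The system can be realized with $4N+3$ states, since it only stores $x^*$ and counts up to $j$ and back down. The observations reveal $j$, and hence $x^*$, before any cost arises. Thus $V=0$ at every memory, and this value can be attained without observing costs.

A controller with fewer than $2^N$ states reaches the same state on two different strings of $N$ bits. Let the disturbance mark a position at which they differ, and emit the first $\#$ right after the string. The later observations are identical on the two trajectories, so the first action of the final phase is wrong on one of them. Avoiding all violations therefore needs $2^N$ states.

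If the controller does not observe costs, it takes the same actions on both trajectories forever after. At every time in the final phase, one of the two has cost $1$. Hence one of them has $\limsup E_T/T\ge1/2$. With hidden costs, exponentially many states are needed for every $\delta<1/2$.

If costs are observed, a two-state controller that switches its action after a cost of $1$ pays at most once and has at most $H$ violations. The cost tells it the one fact that it needed to remember. Theorems 1 and 3 show that this kind of recovery is possible in every finite-state system, and Theorem 1 shows that it needs no knowledge of the dynamics.

## VI. CONCLUSIONS

With finite alphabets and observable costs, worst-case discounted control can be learned from a single trajectory under arbitrary disturbances. The resulting strategy is nearly minimax optimal at all but a prescribed fraction of times. For fixed discount and accuracies, its learning time is polynomial in the number of hidden states. Among deterministic strategies, its dependence on the cover entropy is optimal in order. Under Assumption 2, so is the dependence of its exponent on $\delta$ among polynomial-time learners.

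Our constants are large, and we make no claim about performance over short records. It remains open to determine the exact growth of the exponent with the effective horizon, and to treat continuous observations directly.

## APPENDIX A - PROOF THAT A SMALL FAMILY OF SCHEDULES DEFEATS EVERY SEQUENCE OF ARMS

We prove Lemma 4. Put $s=G/r=rDd$. The zero schedule defeats every sequence with at least $s$ nonzero arms. Fix a sequence $\alpha$ with fewer than $s$ nonzero arms.

Draw a random schedule in $s$ stages, starting from the zero schedule. At each stage, choose uniformly an unused index $j$ and a nonzero label for it. There are at least $(G-s)D\ge GD/2$ choices, and fewer than $s$ of them set $\sigma_j=\alpha_j$. The schedule defeats $\alpha$ if no such choice is made. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, this has probability at least

$$\Big(1-\frac{2}{rD}\Big)^{s}\ge4^{-2d}=2^{-4d}.$$

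Draw the schedules of the $2^{5d}-1$ nonzero keys independently. There are at most $2^{hG}$ sequences $\alpha$. The probability that one of them is undefeated is therefore at most $2^{hG}\exp(-2^{d-1})$, which is less than $1$ by (11). ∎

## APPENDIX B - PROOF THAT SHORT WINDOWS AND UNRESTRICTED COMPUTATION ATTAIN THE UPPER BOUNDS

Both upper bounds use the weighting rule of Chase and Mehalel [16], adapted to sets.

**Lemma 6.** *Suppose that, before each block of a sequence is revealed, each of $M\ge2$ experts names a subset of $\mathcal B$. There is a deterministic forecasting rule with at most $1+\theta A\ell$ misses in the first $\ell$ blocks, for every $\ell$. Moreover, if an expert's sets contain all the revealed blocks, then at most $1+2\theta^{-1}\ln M$ forecasts fail to be subsets of that expert's set.*

*Proof.* Give each expert weight $1$. Include $b$ in the forecast exactly when the experts that omit $b$ have total weight below $M$. Then multiply by $1+\theta$ the weight of each expert whose set does not contain the forecast. This adds at most $\theta AM$ to the total weight. When the block is revealed, set to zero the weights of the experts that omitted it.

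Each miss removes weight at least $M$. The total weight introduced over $\ell$ blocks is at most $M+\theta AM\ell$, which bounds the misses.

A weight is multiplied only when it is below $M$. If the weight of a surviving expert is multiplied $f\ge1$ times, then $(1+\theta)^{f-1}<M$. This gives the second bound. ∎

*Proof of Theorem 3a.* Take $\theta=\delta/(16HA)$ and $\ell$ as in (10). Cut each stream into windows of $\ell$ blocks, and restart the rule in each window with one expert per hidden state. We may duplicate experts so that there are exactly $n$. After the blocks $q$ of the current window, expert $x$ names the blocks $b$ for which $qb$ can be produced from $x$.

Some state consistent with the memory at the start of the window produces the whole window. The sets of that expert contain the revealed blocks and are subsets of the true conditional ranges. By Lemma 6 and (6),

$$\limsup_{T\to\infty}\frac{E_T}T\le2HA\theta+\frac{2H+1+2\theta^{-1}\ln n}{\ell}\le\delta .$$

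The action depends only on $t$ modulo $H\ell$ and on the last $\min\{t,H\ell\}$ letters. Storing these takes at most $2H\ell A^\ell\le A^{2\ell+1}\le n^{\kappa/\delta^2}$ states. ∎

*Proof of Theorem 4a.* Use one expert for each choice of initial states and transition sets on $\{1,\dots,n\}$. Their number satisfies $\ln M\le2n^2|\mathcal Z|$. Each expert names its own conditional range given the whole memory, or the empty set if it regards that memory as infeasible.

Run the rule on each stream without restarts, with $\theta=\delta/(16HA)$ and $R=\lceil T/H\rceil+1$. The true system is among the experts. For $T\ge2H$, Lemma 6 and (6) give

$$E_T\le H\Big(1+\frac{4n^2|\mathcal Z|}{\theta}+2H(1+\theta AR)\Big)\le\frac{\delta T}4+\frac{67H^2A|\mathcal Z|n^2}{\delta}.$$

This is at most $\delta T$ in the stated range of $T$. ∎

## APPENDIX C - PROOF THAT FASTER EFFICIENT LEARNING WOULD DISTINGUISH NOISY PARITIES

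We prove Theorem 4b. Let $r$ be as in (12), and put $k=r^2D$. Take $\delta$ small enough that $k\ge\max\{k_0,14/\beta\}$. For large $n$, set

$$d=\lfloor(\log_2n)/42\rfloor,\qquad N=2^d,\qquad\nu=2^{-8-k},$$

$$S=\lfloor N^{\beta k-1}\rfloor,\qquad J=\lfloor2^{-5d-1}S\rfloor .$$

Then $G=kd$, condition (11) holds, $d\ge(\log_2n)/50$, and

$$J\ge N^{\beta k-7}\ge N^{\beta k/2}\ge n^{\beta D/(2500h^2\delta^2)}.$$

Suppose that the conclusion fails for some polynomial-time learner and infinitely many $n$. For those $n$, the learner has $E_T\le\delta T$ for all $T\ge J$, on every generated trajectory of every $n$-state system. We derive a contradiction with Assumption 2.

*1) The systems.* We mask an encoded key by parities, as in the encryption scheme of [22]. Fix a code $\mathrm{Enc}:\{0,1\}^{5d}\to\{0,1\}^{40d}$ with minimum distance greater than $10d$. It can be chosen greedily, because a Hamming ball of radius $10d$ in $\{0,1\}^{40d}$ has at most $2^{33d}$ points.

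Identify $\{1,\dots,N\}$ with $\{0,1\}^d$. Each table $\tau:\{0,1\}^d\to\{0,1\}^{40d}$ defines a test system. Its preamble spells arbitrary indices $i_1,\dots,i_k$ and an arbitrary word $w\in\{0,1\}^{40d}$, so it has length $G+40d\le2G$. Its key is the one whose codeword is nearest to

$$w\oplus\tau(i_1)\oplus\cdots\oplus\tau(i_k),$$

with ties broken in a fixed way. The system stores a running sum, a partial index, a position in the cycle and a partial arm. It has at most $2^{42d}\le n$ states.

*2) A test for vector samples.* Consider $S$ samples $(I,v)$ with $v\in\{0,1\}^{40d}$. In the null case, $v$ is uniform. In the planted case, $v=\bigoplus_{i\in I}\tau(i)\oplus e$, where $\tau$ is a common uniform table and the bits of $e$ are independent with mean $\nu$.

The test maintains a memory for the learner, initially empty. For each sample, it performs three steps.

1. It draws a uniform key $\zeta$.
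2. It extends the memory by running the learner through the preamble $(I,\,v\oplus\mathrm{Enc}(\zeta))$ and then through its probe sequence.
3. It keeps this extension if $\sigma^\zeta$ defeats the probe sequence, and discards it otherwise.

The test accepts as soon as it has kept $J$ cycles, and rejects if the samples run out first.

In the null case, the preamble is independent of $\zeta$ given the past, and hence so is the probe sequence. By Lemma 4, each cycle is kept with conditional probability at least $2^{-5d}$. Comparison with a binomial variable of mean $2^{-5d}S\ge2J$ shows that the test accepts with probability tending to $1$.

In the planted case, the probability that some sample has more than $5d$ noisy bits is at most

$$S\,2^{40d}\nu^{5d}=SN^{-5k},$$

which tends to $0$. Outside this event, every preamble decodes to its drawn key in the system defined by $\tau$. The kept cycles then form a memory that the learner generates on that system.

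If the test accepts, continue this memory forever with preambles that decode to the zero key. Let $T\ge J$ be the time at which the $J$th cycle ends. Lemma 5 and (12) give

$$E_T\ge JG/r\ge T/(3hr)>\delta T,$$

contrary to our supposition. Hence the test accepts with probability tending to $0$ in the planted case.

*3) Reduction to scalar samples.* Interpolate between the two cases by making the first $j$ coordinates of $v$ planted and the others uniform, for $j=0,\dots,40d$. The acceptance probabilities of two consecutive distributions differ by at least $1/(80d)$. Given $S$ scalar samples, place their bits in the coordinate where these two distributions differ, and simulate the other coordinates. This gives a scalar test with advantage at least $1/(80d)$.

Run this test on $d^3$ disjoint batches, which uses $d^3S\le N^{\beta k}$ samples. Before doing so, add to the bits of each batch the parities of a fresh uniform secret. The batches are then independent and identically distributed in each of the two cases. By Hoeffding's inequality, comparing the acceptance frequency with the midpoint of the two acceptance probabilities gives advantage tending to $1$.

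The procedure has circuits of size polynomial in $N$. Indeed, $n$, $S$ and the learner's running time are polynomial in $N$. The schedules, the code, the coordinate and the threshold can be built into the circuit, and the random bits can be fixed by averaging. This contradicts Assumption 2. ∎
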